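# CARDINALITY-RESTRICTED ANTICHAINS: THE SIZE OF FORMULATIONS THAT BEAT THE FACTOR TWO

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a linear program must be to approximate, within a factor $2-\varepsilon$ and for all nonnegative weights, the maximum weight of an antichain with at most $\kappa$ elements in a given poset. *Lower bounds:* If $\varepsilon\le 1/2$ and $\varepsilon^2\kappa$ exceeds a constant multiple of $\log^3\kappa$, some poset with $\kappa^{O(\log(1/\varepsilon))}$ elements requires $2^{\Omega(\varepsilon^2\kappa/\log(1/\varepsilon))}$ inequalities, even with auxiliary variables. *Upper bounds:* For small $\varepsilon$, $n^{O(1+\varepsilon^2\kappa)}$ inequalities suffice for every poset with $n$ elements. Thus the best worst-case ratio of polynomial-size linear formulations is $2-\kappa^{-1/2+o(1)}$. For posets of height two it is shown to be $2-\kappa^{-1/3+o(1)}$. For fixed $\varepsilon$, we also construct posets of height two that require semidefinite formulations of size $2^{\Omega(n)}$. No complexity assumption is used.

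## 1. Introduction

The convex hull of the antichains of a poset is described by nonnegativity and the chain inequalities (see Fulkerson [1972]). Shum and Trotter [1991] showed that complicated facets appear once antichains are limited to $\kappa$ elements. They also gave a cutting plane algorithm for the associated **M**aximum **W**eight **L**imited-width **A**ntichain (MWLA) Problem. Chain inequalities and the cardinality constraint solved 91.4% of their random instances, and one further class of inequalities raised this to 96.9%. Here we determine, up to logarithmic factors, how much a formulation of a given size can achieve in the worst case.

Let $V$ be a poset with $n$ elements. An antichain is *feasible* if it has at most $\kappa$ elements. We write $P$ for the convex hull of the incidence vectors of feasible antichains, and $\mathrm{opt}(w)$ for the maximum of $w\cdot x$ over $P$. A *$\rho$-formulation* is a polyhedron, in any dimension, with a linear image $Q\supseteq P$ such that

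$$w\cdot x\le\rho\,\mathrm{opt}(w)\qquad\text{for all } x\in Q \text{ and all } w\ge0 .$$

Its *size* is its number of inequalities; equations are not counted. It may depend on the poset and on $\kappa$ in any way, but not on $w$. This is the model of Yannakakis [1991] and of Braun, Fiorini, Pokutta and Steurer [2015]. Logarithms are to base 2, and the *height* of a poset is the number of elements in a longest chain.

For $\varepsilon$ below an absolute constant, and a suitable absolute constant $C$, we prove the following about $(2-\varepsilon)$-formulations:

(1) size $n^{O(1+\varepsilon^2\kappa)}$ always suffices, while if $\varepsilon^2\kappa\ge C\log^3\kappa$, some poset with $\kappa^{O(\log(1/\varepsilon))}$ elements requires size $2^{\Omega(\varepsilon^2\kappa/\log(1/\varepsilon))}$;

(2) at height two, size $n^{O(1+\varepsilon^3\kappa)}$ suffices, while if $\varepsilon^3\kappa\ge C\log^2\kappa$, some poset with $\kappa^{O(\log(1/\varepsilon))}$ elements requires size $2^{\Omega(\varepsilon^3\kappa)}$;

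(3) for fixed $\varepsilon$ and large $\kappa$, some poset of height two with $n=O(\kappa)$ requires size $2^{\Omega(n)}$, even for semidefinite formulations.

The closest earlier work concerns stable sets with a budget. Kalra, Mathew, Pal and Pandey [2015] proved that MWLA is NP-hard at height two. They gave a 2-approximation there, matching the integrality gap of the natural relaxation. Doron-Arad and Shachnai [2023] extended the factor 2 to perfect graphs. Under the Small Set Expansion Hypothesis, they also showed that every fixed factor below 2 is hard at height two. Like theirs, our instances set a few heavy elements against many light ones.

Lower bounds on formulation size are known for stable sets in general graphs, both with a cardinality restriction (Gajarský, Hliněný and Tiwary [2015]) and without one (most recently Pelleriti and Pokutta [2026]). For posets the unrestricted problem has an exact formulation of size $O(n^2)$, so all of the difficulty must come from the single cardinality constraint. We know of no earlier superpolynomial lower bound for $P$, even for exact formulations.

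Section 2 proves a lower bound on nonnegative factorizations, and Section 3 builds the posets to which it applies. Section 4 gives the upper bounds. Section 5 proves (3), using a theorem of Pelleriti and Pokutta.

## 2. A Lower Bound on Factorizations

Consider a formulation of size $r$, and choose in it a preimage of each feasible antichain $A$. Let $\beta_1(A),\dots,\beta_r(A)$ be the slacks of the inequalities at that point, and put $\beta_0=1$. If $w\cdot x\le w_0$ is valid for $Q$, then Farkas' lemma gives multipliers $\alpha_j\ge0$ with

$$w_0-w(A)=\sum_{j=0}^r\alpha_j\beta_j(A)\qquad\text{for all feasible } A. \tag{2.1}$$

This observation is due to Yannakakis [1991]. The next theorem bounds the number of terms in identities of this kind.

Its proof uses a truncated likelihood ratio. This is the pseudocalibration method of Barak et al. [2019], which Brown-Cohen and Raghavendra [2020] applied to linear formulations together with hypercontractivity. The partition step follows Göös et al. [2016] and Kothari, Meka and Raghavendra [2017]. We need a version that loses only a constant factor in the exponent, so we give a full proof.

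We use the following form of hypercontractivity (O'Donnell [2014], Theorem 10.21). If $F$ is a polynomial of degree at most $i$ in independent bits, each taking either value with probability at least $1/R$, then

$$\|F\|_\ell\le(\ell R)^{i/2}\|F\|_2\qquad(\ell>2). \tag{2.2}$$

**Theorem 2.1** Let $m,D$ be positive integers and let $R\ge\max\{m,4D,6\}$. Let $X_y$, $y\in Y$, be a finite family of $m$-element subsets of a finite set $\Omega$. Suppose that, for uniformly random $y$,

$$\Pr[J\subseteq X_y]\le R^{-18|J|}\qquad\text{whenever } |J|\le2D. \tag{2.3}$$

Let the random set $G\subseteq\Omega$ contain each element independently with probability $1/R$, and let $\mathcal G$ be a family with $\Pr[G\notin\mathcal G]\le R^{-4D}$. If nonnegative functions $\alpha_j,\beta_j$ satisfy

$$m-1-|G\cap X_y|=\sum_{j=1}^r\alpha_j(G)\beta_j(y)\qquad(G\in\mathcal G,\ y\in Y), \tag{2.4}$$

then $r\ge R^{D-2}$.

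**Proof:** Take $G$ and $y$ independent. Put $\chi_\omega=R-1$ if $\omega\in G$ and $\chi_\omega=-1$ otherwise, and let $\chi_S=\prod_{\omega\in S}\chi_\omega$. These functions are orthogonal, with $\mathbb E\chi_S^2=(R-1)^{|S|}$. Define

$$\Lambda(G,y)=\sum_{S\subseteq X_y,\ |S|\le D}\chi_S(G).$$

Then $|\Lambda|\le(1+m(R-1))^D\le R^{2D}$.

The indicator of $\omega\in G$ is $(1+\chi_\omega)/R$. Orthogonality therefore gives $\mathbb E\Lambda=1$ and $\mathbb E[\Lambda\,|G\cap X_y|]=m$. Hence

$$\mathbb E\big[\Lambda\,\mathbf 1_{\mathcal G}\,(m-1-|G\cap X_y|)\big]\le-1+mR^{2D}R^{-4D}\le-\tfrac12 . \tag{2.5}$$

We claim that, for all functions $\alpha,\beta$ with values in $[0,1]$,

$$\mathbb E[\Lambda\,\alpha(G)\beta(y)]\ge-3R^{-D}. \tag{2.6}$$

Each term of (2.4) is at most $m$, so it can be written as $m\,\alpha(G)\beta(y)$ for such functions, with $\alpha=0$ outside $\mathcal G$. Thus (2.5) and (2.6) give $r\ge R^D/(6m)\ge R^{D-2}$.

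By convexity, it suffices to prove (2.6) when $\beta$ is the indicator of a set $B\subseteq Y$. We remove pieces from $B$ as long as the remainder $B'$ has probability greater than $R^{-3D}$. Choose $J$ of maximum cardinality subject to

$$|J|\le2D,\qquad \Pr[J\subseteq X_y\mid B']\ge R^{-12|J|}.$$

The empty set qualifies, so $J$ exists. Remove the nonempty piece $B''=\{y\in B':J\subseteq X_y\}$. By (2.3), $R^{-12|J|}\le R^{3D-18|J|}$, so $|J|\le D/2$. By maximality, every $S$ disjoint from $J$ with $|S|\le D$ satisfies

$$\pi_S:=\Pr[S\subseteq X_y\mid B'']\le R^{-12|S|}.$$

Fix one piece, and put $F_i=\sum\pi_S\chi_S$, summing over the $i$-element sets $S$ disjoint from $J$. Then $F_0=1$ and

$$\mathbb E_y[\Lambda\mid B'']=\sum_{i=0}^DF_i\sum_{I\subseteq J,\ |I|\le D-i}\chi_I . \tag{2.7}$$

The coefficients of $F_i$ sum to at most $\binom mi\le R^i$. Hence $\|F_i\|_2^2\le R^iR^{-12i}R^i=R^{-10i}$, and (2.2) gives $\|F_i\|_{4D}\le R^{-4i}$. By Markov's inequality, with probability at least $1-2R^{-4D}$ we have $|F_i|\le R^{-3i}$ for all $1\le i\le D$.

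Suppose these bounds hold. For $i\le D/2$, the inner sum in (2.7) equals $\prod_{\omega\in J}(1+\chi_\omega)\ge0$. Moreover $\sum_{i\le D/2}F_i\ge0$, so these terms have a nonnegative total. The other terms have total absolute value at most

$$R^{D/2}\sum_{i>D/2}R^{-3i}\le R^{-D}.$$

When the bounds fail, (2.7) is still at least $-R^{2D}$. Consequently

$$\mathbb E[\Lambda\,\alpha(G)\mid B'']\ge-R^{-D}-2R^{-2D}\ge-2R^{-D}.$$

The pieces have total probability at most 1, and the final remainder contributes at least $-R^{2D}R^{-3D}=-R^{-D}$. This proves (2.6). ■

## 3. Posets Requiring Large Formulations

The construction has heavy elements and light elements. Either kind alone supplies weight about 1, and no feasible antichain does much better. A small formulation, however, cannot exclude weight nearly 2.

The heavy elements form a forest. This lets an antichain collect nearly all of their weight while using little of the allowance $\kappa$, and it is the reason that greater height gives a stronger bound.

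**Theorem 3.1** There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le1/2$, let $\kappa\ge2$, and let $g$ be an integer with $1\le g\le\log(1/\varepsilon)$. Suppose that

$$\Phi:=\varepsilon^{2+1/g}\kappa/g\ \ge\ C\log\kappa\,\log(1/\varepsilon).$$

Then there is a poset of height at most $g+1$, with at most $\kappa^{C\log(1/\varepsilon)}$ elements, for which every $(2-\varepsilon)$-formulation has size at least $2^{c\Phi}$.

The lower bound in (2) is the case $g=1$. The lower bound in (1) is the case $g=\lfloor\log(1/\varepsilon)\rfloor$, for which $\varepsilon^{1/g}\ge1/4$.

**Proof:** We make no attempt to optimize constants. Put

$$a=\lceil5/\varepsilon\rceil,\quad s=\lceil a^{1/g}\rceil,\quad b=\lceil\log\kappa\rceil,\quad k=40\lceil\log a\rceil,\quad d=76ab,$$

$$T=\Big\lfloor\frac{\kappa}{agsd}\Big\rfloor,\quad u=Td,\quad N=au,\quad m=\Big\lfloor\frac{(1-1/a)\kappa}{b}\Big\rfloor,\quad L=\Big\lceil\frac{\kappa}{ab}\Big\rceil,$$

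$$D=\Big\lfloor\frac{T}{32k}\Big\rfloor,\quad K=2^b,\quad M=K^{72},\quad R=K^{2k}.$$

We have $a\le6/\varepsilon$ and $s\le12\varepsilon^{-1/g}$. For $C$ large enough, the hypothesis therefore gives $D\ge6$ and $kbD=\Omega(\Phi)$. We shall also use

$$gsu\le\kappa/a,\quad \kappa\ge2ab,\quad k\ge160,\quad m/T\le152a^4,\quad T\le L\le K,\quad m\le K.$$

**Tuples.** There exist $m$ tuples in $[T]^k$ such that, for every $j\le2D$, any $j$ of them contain at least $kj/2$ distinct entries.

To see this, choose all entries independently and uniformly. If $j$ tuples violate the condition, then at least $kj/2$ of their entries repeat an earlier one. Put $\theta=4kj/T\le1/4$. The probability of a violation with this value of $j$ is at most

$$\binom mj2^{kj}\Big(\frac{kj}T\Big)^{kj/2}\le\Big(4ek\,\frac mT\,\theta^{k/2-1}\Big)^j\le\big(16ek\cdot152a^4\,2^{-k}\big)^j\le3^{-j}.$$

These probabilities sum to less than 1. Fix such tuples, and let $E_1,\dots,E_m\subseteq[T]$ be their sets of entries.

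A *literal* is a pair $(i,\sigma)\in[T]\times[M]$. A *pattern* is a pair $(j,\tau)$ with $j\in[m]$ and $\tau:E_j\to[M]$. Its literals are the pairs $(i,\tau(i))$, $i\in E_j$. Let $\Omega$ be the set of patterns, and for $y\in Y=[M]^T$ put

$$X_y=\{(j,y|_{E_j}):j\in[m]\}.$$

If $|J|\le2D$, the event $J\subseteq X_y$ either is impossible or fixes at least $k|J|/2$ coordinates of $y$. Since $M^{k/2}=R^{18}$, condition (2.3) holds.

**Point sets.** We can assign to each literal a set $Z(i,\sigma)\subseteq[N]$ of at most $d$ points so that

$$\text{each } F\subseteq[N] \text{ with } |F|=u \text{ is disjoint from } Z(i,\sigma) \text{ for fewer than } L \text{ literals.} \tag{3.1}$$

Choose $d$ independent uniform points for each literal. A given literal misses a given $F$ with probability $(1-1/a)^d\le K^{-76}$. There are at most $K^{73}$ literals, so the probability that $L$ of them miss $F$ is at most $K^{-3L}\le2^{-3\kappa/a}$. The number of sets $F$ is at most

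$$(ea)^u\le s^{2gu}\le2^{2gsu}\le2^{2\kappa/a}.$$

Hence a choice satisfying (3.1) exists. Fix one.

**The poset.** For $l=0,\dots,g-1$, cut $[N]$ into consecutive intervals of length $s^l$, the last possibly shorter. These are the *blocks* of level $l$. Blocks of different levels count as different elements, even if they are equal as sets. A block lies below each block of smaller level that it contains. Thus two distinct blocks are incomparable exactly when they are disjoint.

For every pattern, add $b$ *copies* as maximal elements. Each copy lies above all blocks that meet $Z(i,\sigma)$ for some literal $(i,\sigma)$ of its pattern. This relation is transitive, since a block meets every set that one of its sub-blocks meets. The height is at most $g+1$, and

$$n\le gN+bmM^k=\kappa^{O(\log(1/\varepsilon))}.$$

**The weights.** For $G\subseteq\Omega$, define $w_G$ as follows. A block $I$ has weight $|I|/N$. A copy has weight $1/\kappa$ if its pattern is in $G$, and weight 0 otherwise.

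A set of literals *supports* a pattern if it contains all literals of that pattern. Let $\mathcal G$ consist of those $G$ for which no set of $L$ literals supports $L$ members of $G$. A set of $L$ literals supports at most $mL^k$ patterns. For random $G$ as in Theorem 2.1, we obtain

$$\Pr[G\notin\mathcal G]\le(TM\cdot mL^k/R)^L\le K^{(74-k)L}\le R^{-L/4}\le R^{-4D}.$$

We claim that

$$\mathrm{opt}(w_G)\le1+1/a\qquad(G\in\mathcal G). \tag{3.2}$$

Let $A$ be a feasible antichain. Its blocks are disjoint, so they weigh at most 1. Its copies also weigh at most 1. If its blocks cover fewer than $u$ points, they weigh less than $1/a$, and the bound follows.

Otherwise, let $F$ consist of $u$ covered points. Every literal of every copy in $A$ has its point set disjoint from $F$. By (3.1), there are fewer than $L$ such literals, and so they support at most $L-1$ members of $G$. The copies in $A$ then weigh at most $b(L-1)/\kappa\le1/a$. This proves (3.2).

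**The antichains.** For $y\in Y$, choose a set $Z_y\subseteq[N]$ of exactly $u$ points containing all the sets $Z(i,y_i)$. Let $A_y$ consist of all copies of the patterns in $X_y$, together with the blocks that are minimal in the poset among those disjoint from $Z_y$. This is an antichain, and its blocks partition $[N]\setminus Z_y$.

Level $g-1$ has at most $su$ blocks, because $N\le s^gu$. A block of $A_y$ at a level $l<g-1$ is contained in a block of level $l+1$ that meets $Z_y$. There are at most $u$ such blocks of level $l+1$, each containing at most $s$ blocks of level $l$. Hence $|A_y|\le gsu+bm\le\kappa$, and $A_y$ is feasible. Its weight is

$$w_G(A_y)=1-\frac1a+\frac b\kappa|G\cap X_y|.$$

**The size bound.** Take a $(2-\varepsilon)$-formulation of size $r$. For $G\in\mathcal G$ and $x\in Q$, relation (3.2) gives

$$w_G\cdot x\le(2-\varepsilon)\Big(1+\frac1a\Big)\le2-\frac3a\le1-\frac1a+\frac{b(m-1)}\kappa .$$

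The last expression exceeds $w_G(A_y)$ by $(b/\kappa)(m-1-|G\cap X_y|)$. Thus (2.1) yields an identity (2.4) with $r+1$ terms. By Theorem 2.1,

$$r\ge R^{D-2}-1\ge R^{D/2}=2^{kbD}=2^{\Omega(\Phi)}.\qquad■$$

## 4. Formulations of Nearly Matching Size

We now show that the exponents 2 and 3 in (1) and (2) are correct. The formulation multiplies constraints together, in the manner of Sherali and Adams [1990].

**The formulation.** The system

$$0\le x_v\le p_v\le1\quad(v\in V),\qquad p_u+x_v\le p_v\quad(u<v)$$

projects onto the set given by nonnegativity and the chain inequalities. This set is the convex hull of all antichains, with no cardinality restriction.

Fix a solution of the system for each feasible antichain $A$, and regard $x_v$ and the other slacks as functions of $A$. Call these functions *basic*, together with the constant 1 and $x_0=\kappa-|A|$. There are at most $(n+2)^2$ basic functions. As in (2.1), the slack of any inequality valid for *all* antichains is a nonnegative combination of them.

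Introduce a variable $\lambda_A$, unrestricted in sign, for each feasible antichain, and write $\langle f\rangle=\sum_A\lambda_Af(A)$. For an integer $t\ge1$, impose

$$\langle1\rangle=1,\qquad\langle f_0f_1\cdots f_t\rangle\ge0\quad\text{for all basic } f_0,\dots,f_t .$$

Let $Q_t$ be the set of resulting vectors $(\langle x_v\rangle)_{v\in V}$. Then $Q_t\supseteq P$, and the formulation has size at most $(n+2)^{2t+2}$.

**Heavy elements.** Fix a solution $\lambda$ and a nonzero weight vector $w\ge0$, scaled so that $\mathrm{opt}(w)=1$. Put

$$\Delta=2-\langle w\cdot x\rangle,\qquad h_v=(w_v-1/\kappa)^+,\qquad H=\{v:h_v>0\}.$$

Every antichain has fewer than $\kappa$ elements in $H$, since $\kappa$ of them would weigh more than 1. Therefore

$$h\cdot x+x(H)/\kappa\le1 \tag{4.1}$$

is valid for all antichains. Give the index 0 weight $w_0=0$. Since $x_0+x(V)=\kappa$, we have the identity

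$$2-w\cdot x=(1-h\cdot x)+\sum_{v\in V\cup\{0\}}(1/\kappa-w_v)^+x_v . \tag{4.2}$$

It follows that

$$\langle h\cdot x\rangle\ge1-\Delta,\qquad\langle x(H)\rangle/\kappa\le\Delta. \tag{4.3}$$

**Theorem 4.1** Let $0<\varepsilon\le1/5$ and $t=\lceil4\varepsilon^2\kappa\rceil$. For every poset, $Q_t$ gives a $(2-\varepsilon)$-formulation.

**Proof:** Let $F\subseteq H$ be an antichain. Put $\mu=(1-h(F))/\kappa$, and let $V_F$ be the set of $v$ for which $F\cup\{v\}$ is an antichain.

An antichain containing $F$ has fewer than $\kappa$ elements of weight greater than $\mu$. Otherwise we could complete $F$ with such elements to a feasible antichain of weight greater than $h(F)+\kappa\mu=1$. Hence $\sum_{v\in V_F}(w_v-\mu)^+x_v\le1$ is valid for all antichains. On feasible antichains containing $F$,

$$2-h(F)-w\cdot x=\Big(1-\sum_{v\in V_F}(w_v-\mu)^+x_v\Big)+\sum_{v\in V\cup\{0\}}(\mu-w_v)^+x_v. \tag{4.4}$$

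The right side is a nonnegative combination of basic functions.

Put $\varphi_v=h_vx_v$ for $v\in H$, and $\varphi_*=1-h\cdot x$. These are nonnegative combinations of basic functions, and their sum is 1. For a sequence $\omega\in(H\cup\{*\})^t$, let $\varphi_\omega$ be the corresponding product, and let $F(\omega)$ be the set of elements of $H$ occurring in $\omega$. The function $\varphi_\omega$ vanishes on antichains that do not contain $F(\omega)$. Thus (4.4) gives

$$\big\langle\varphi_\omega\,\big(2-h(F(\omega))-w\cdot x\big)\big\rangle\ge0.$$

The sum of $\varphi_\omega$ over the sequences containing $v$ is $(1-(1-h_v)^t)x_v$. Summing the last inequality over all $\omega$, we get

$$\Delta\ge\sum_{v\in H}h_v\big(1-(1-h_v)^t\big)\langle x_v\rangle. \tag{4.5}$$

Let $\gamma=\min\{1/2,\sqrt{2t/\kappa}\}$, so that $\gamma\ge5\varepsilon/2$. For $0\le z\le1$ we have $(1-z)^t\le1/(1+tz)$, and therefore

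$$z\big(1-(1-z)^t\big)+\frac1\kappa\ge\min\Big\{\frac z2,\frac{tz^2}2\Big\}+\frac1\kappa\ge\gamma z.$$

Combining this with (4.3) and (4.5) gives $2\Delta\ge\gamma(1-\Delta)$. Hence $\Delta\ge\gamma/(2+\gamma)\ge\varepsilon$. ■

**Theorem 4.2** Let $0<\varepsilon\le10^{-3}$ and $t=\lceil10^6\varepsilon^3\kappa\rceil$. For every poset of height at most two, $Q_t$ gives a $(2-\varepsilon)$-formulation.

**Proof:** Suppose that $\Delta<\varepsilon$. Put $\eta=10\varepsilon$, and call $v$ *useful* if $w_v\ge(1-\eta)/\kappa$. All elements of $H$ are useful. If an antichain $A$ has $l$ useful elements, then completing $A\cap H$ to $\min\{l,\kappa\}$ of them shows that

$$h(A)+(1-\eta)\min\{l/\kappa,1\}\le1. \tag{4.6}$$

For an antichain $F$ with $h(F)>\eta$, let $W(F)$ be the set of useful $v$ for which $F\cup\{v\}$ is an antichain. By (4.6), $W(F)$ contains no antichain of size $\kappa$. A second use of (4.6) shows that

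$$x(W(F))/\kappa\le2(1-h\cdot x) \tag{4.7}$$

is valid for all antichains.

Choose a random sequence $r_1,\dots,r_t$ in $V\cup\{0\}$, each sequence having probability $\langle x_{r_1}\cdots x_{r_t}\rangle/\kappa^t$. These numbers are nonnegative and sum to 1. For each $j$ we have two estimates.

(i) The probability that $r_j$ is not useful is at most $0.1$. Indeed, (4.2) gives $\mathbb E(1-\kappa w_{r_j})^+\le\varepsilon$.

(ii) Suppose that, for some outcomes of $r_1,\dots,r_{j-1}$, we select an antichain $F$ with $h(F)>\eta$, depending on the outcome. The probability that $F$ is selected and $r_j\in W(F)$ is at most $2\varepsilon$. To see this, multiply (4.7) by $x_{r_1}\cdots x_{r_{j-1}}/\kappa^{j-1}$, sum over the outcomes, and apply (4.3).

Partition $V$ into antichains $V_1,V_2$. If both had $h$-weight greater than $\eta$, every useful element would lie in $W(V_1)\cup W(V_2)$, contrary to (i) and (ii). We may therefore assume $h(V_2)\le\eta$. Since $\langle x_v\rangle\le1$, relations (4.1) and (4.3) give

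$$1\ge h(V_1)\ge\sum_{v\in V_1}h_v\langle x_v\rangle\ge1-11\varepsilon,\qquad|V_1\cap H|\le11\varepsilon\kappa.$$

Say that $r$ *hits* $v\in V_1$ if $r<v$ or $r>v$; the index 0 hits nothing. If a sequence hits $v$, its product $x_{r_1}\cdots x_{r_t}$ is unchanged on multiplication by $1-x_v$. Hence $v$ is hit with probability at most $\langle1-x_v\rangle$. The expected $h$-weight of all elements hit is thus at most $11\varepsilon$. Choose $j$ so that the elements first hit by $r_j$ have expected $h$-weight at most $11\varepsilon/t$.

Given $r_1,\dots,r_{j-1}$, let $U$ be the set of elements of $V_1\cap H$ not yet hit, and let $\pi_v$ be the conditional probability that $r_j$ hits $v$. By Markov's inequality, except with probability $0.1+44\varepsilon$, we have

$$\sum_{v\in U}h_v\pi_v\le110\varepsilon/t,\qquad h(U)\ge3/4-11\varepsilon.$$

In this case, delete from $U$ the elements with $h_v<1/(44\varepsilon\kappa)$ and those with $\pi_v>440\varepsilon/t$. Each deletion removes $h$-weight at most $1/4$, so more than $\eta$ remains. Select a minimal subset $F$ of the remaining elements with $h(F)>\eta$. Then $|F|\le440\varepsilon^2\kappa+1$, so $r_j$ hits $F$ with conditional probability at most

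$$(440\varepsilon^2\kappa+1)\cdot440\varepsilon/t<0.64.$$

A useful $r_j$ that does not hit $F$ belongs to $W(F)$. Adding the probabilities of all cases gives

$$1\le(0.1+44\varepsilon)+0.64+0.1+2\varepsilon<1,$$

a contradiction. ■

**Corollary 4.3** Fix $p\ge4$. Let $\rho(\kappa)$ be the infimum of the ratios $\rho$ for which every poset has a $\rho$-formulation of size at most $(n+2)^p$. Define $\rho_2(\kappa)$ in the same way for posets of height at most two. There is a constant $C_p$ such that, for all large $\kappa$,

$$\frac1{2\kappa^{1/2}}\le2-\rho(\kappa)\le\frac{C_p\log^{3/2}\kappa}{\kappa^{1/2}},\qquad\frac1{100\kappa^{1/3}}\le2-\rho_2(\kappa)\le\frac{C_p\log^{2/3}\kappa}{\kappa^{1/3}}.$$

**Proof:** The left inequalities are the cases $t=1$ of Theorems 4.1 and 4.2. For the right inequalities, let $\varepsilon$ be the stated bound and apply Theorem 3.1, with $g=\lfloor\log(1/\varepsilon)\rfloor$ and $g=1$ respectively. In both cases $\log n=O(\log^2\kappa)$, while $\Phi/\log^2\kappa$ can be made as large as we please by the choice of $C_p$. Thus $2^{c\Phi}>(n+2)^p$. ■

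## 5. Semidefinite Formulations

A *semidefinite $\rho$-formulation* is defined as in Section 1, with the polyhedron replaced by the solution set of a linear matrix inequality. Its size is the order of the matrix. In place of (2.1), a formulation of size $r$ gives positive semidefinite rank at most $r+1$ to every matrix of slacks $w_0-w(A)$ of inequalities valid for $Q$ (Gouveia, Parrilo and Thomas [2013]; see Pelleriti and Pokutta [2026], Theorem 2.4).

A random bit string is *$l$-wise uniform* if any $l$ of its bits are jointly uniform. We use the following consequence of Main Theorem 1 of Pelleriti and Pokutta.

**Theorem 5.1** (Pelleriti and Pokutta [2026]) Fix $0<\theta<1/2$ and $\delta>0$. Let $\phi(y')$ and $\psi(y)$ be bit strings of the same length that are $2d$-wise uniform when $y'$ and $y$ are uniform on finite sets. Let $f_y$ be polynomials of degree at most $d$, with $0\le f_y(\phi(y'))\le1$ for all $y,y'$. Suppose that $\mathbb E f_y(z)\le-\delta$, where $y$ is uniform and $z$ is obtained from $\psi(y)$ by flipping each bit independently with probability $\theta$. Then the matrix $(f_y(\phi(y')))$ has positive semidefinite rank $2^{\Omega(d)}$, with constants depending only on $\theta$ and $\delta$.

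The poset below is modeled on the Reed–Solomon instances that Bhaskara et al. [2012] used for the densest subgraph problem.

**Theorem 5.2** Fix $0<\varepsilon<1$. For every sufficiently large $\kappa$, there is a poset of height two with $n=\Theta(\kappa)$ elements for which every semidefinite $(2-\varepsilon)$-formulation has size $2^{\Omega(n)}$. The implied constants depend only on $\varepsilon$.

**Proof:** Put $a=\lceil6/\varepsilon\rceil$, and choose a power of two $q\ge a$ with $q^2(1-1/a)^q\le1/(2a)$. Let $\Gamma$ be a $(q-2)\times q$ matrix over $\mathbb F_q$ whose kernel consists of the value tables of the affine functions on $\mathbb F_q$. Any two coordinates of a kernel vector can be prescribed freely. Hence each nonzero vector in the row space of $\Gamma$ has at least three nonzero entries.

Put $B=4a^2q^5$, $T=\lfloor\kappa/(B+q)\rfloor$, $N=qT$ and $m=\kappa-N$. For large $\kappa$ we have $BT\le m\le2BT$. Choose $m$ independent uniform tuples in $[T]^q$, and write the $j$th as $(i_{j1},\dots,i_{jq})$.

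The lower elements of the poset are the $N$ pairs $(i,\sigma)\in[T]\times\mathbb F_q$. The upper elements are the pairs $(j,\tau)\in[m]\times\mathbb F_q^q$. The element $(j,\tau)$ lies above $(i_{jl},\tau_l)$ for $l=1,\dots,q$. For $z\in(\mathbb F_q^{q-2})^m$, let $w_z$ give weight $1/N$ to every lower element. Let it give weight $1/\kappa$ to $(j,\tau)$ if $\Gamma\tau=z_j$, and weight 0 otherwise.

**The optimum.** Choose $z^*$ uniformly, and fix a set $F$ of at least $N/a$ lower elements. Let $\xi_j$ count the elements $(j,\tau)$ of positive $w_{z^*}$-weight that lie above no member of $F$.

We may generate $z_j^*$ as $\Gamma\tau^*$ with $\tau^*$ uniform. For each kernel vector $\tau$, the $q$ lower elements listed under $(j,\tau^*+\tau)$ are then independent and uniform. Thus $\mathbb E\xi_j\le q^2(1-1/a)^q\le1/(2a)$. The $\xi_j$ are independent and lie in $[0,q^2]$, so Hoeffding's inequality gives

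$$\Pr\Big[\sum_j\xi_j>m/a\Big]\le\exp\Big(-\frac{m}{2a^2q^4}\Big)\le e^{-2N}.$$

There are at most $2^N$ sets $F$. With probability $1-o(1)$, every antichain therefore has weight at most $1/a$ on one of the two levels. In that case $\mathrm{opt}(w_{z^*})\le1+1/a$.

**Uniformity.** Let $\gamma>0$ be a sufficiently small constant. With probability at least $1/2$, for all $1\le l\le\gamma T$, any $l$ tuples have fewer than $3l/2$ entries that repeat an earlier one. Indeed, the probability of failure is at most

$$\sum_{1\le l\le\gamma T}\binom ml2^{ql}\Big(\frac{ql}T\Big)^{3l/2}\le\sum_{l\ge1}\big(2eB\,2^qq^{3/2}\sqrt\gamma\big)^l\le\frac12.$$

Fix tuples and a vector $z^*$ with both of the properties obtained so far.

For $y\in\mathbb F_q^T$, put $y^{(j)}=(y_{i_{j1}},\dots,y_{i_{jq}})$ and $\psi(y)=(\Gamma y^{(j)})_{j\in[m]}$. Consider a nontrivial linear combination of coordinates of $\psi(y)$ that involves exactly $l\le\gamma T$ tuples. It places nonzero coefficients on at least $3l$ positions of these tuples. Fewer than $3l$ positions carry an index that occurs more than once in them. The combination is therefore a nonzero linear form in $y$.

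It follows that any $\lfloor\gamma T\rfloor$ of the vectors $\psi(y)_j$ are jointly uniform. With field elements written in binary, both $\psi(y)$ and $\phi(y')=z^*+\psi(y')$ are $2d$-wise uniform for $d=\lfloor\gamma T/2\rfloor$.

**The slack matrix.** The map $(i,\sigma)\mapsto(i,\sigma+y'_i)$, $(j,\tau)\mapsto(j,\tau+y'^{(j)})$ is an automorphism of the poset that carries $w_{z^*}$ to $w_{\phi(y')}$. Hence $\mathrm{opt}(w_{\phi(y')})\le1+1/a$ for every $y'$. Every $(2-\varepsilon)$-formulation thus satisfies $w_{\phi(y')}\cdot x\le2-4/a$.

Let $A_y$ consist of all $(j,y^{(j)})$ and all $(i,\sigma)$ with $\sigma\ne y_i$. This is a feasible antichain, and

$$w_z(A_y)=1-\frac1q+\frac1\kappa\,\big|\{j:z_j=\psi(y)_j\}\big|.$$

Put $f_y(z)=\frac12\big(2-4/a-w_z(A_y)\big)$. This polynomial has degree at most $q\log q$ in the bits of $z$, which is at most $d$ for large $\kappa$. Its values at the strings $\phi(y')$ lie in $[0,1]$.

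Flip each bit of $\psi(y)$ with probability $\theta=1/(aq\log q)$. Each $\psi(y)_j$ is unchanged with probability at least $1-1/a$. Since $m/\kappa\ge1-1/a$, the resulting string $z$ satisfies $\mathbb Ew_z(A_y)\ge2-3/a$, so $\mathbb Ef_y(z)\le-1/(2a)$. Theorem 5.1 now gives size $2^{\Omega(T)}$. Finally, $n=N+mq^q=\Theta(T)=\Theta(\kappa)$. ■

## 6. Concluding Remarks

The chain inequalities can all be represented by $O(n^2)$ inequalities in an extended space. On the posets of Theorem 5.2, any list of further facets that lowers the worst-case gap to $2-\varepsilon$ must therefore have $2^{\Omega(n)}$ members. This concerns formulations fixed before the weights are known. It does not bound the running time of an algorithm that, like that of Shum and Trotter, draws cuts from an exponentially large class after seeing the weights.

Theorem 3.1 gives the exponent $\varepsilon^{2+1/g}\kappa$ at every fixed height $g+1$. Section 4 matches it, up to logarithmic factors, at height two and for unrestricted height. We have not determined whether it is optimal at the fixed heights $3,4,\dots$. We also leave open the correct dependence on $\varepsilon$ for semidefinite formulations.
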